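\documentclass[twocolumn,prl]{revtex4}

\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lag}{\mathcal{L}}

\begin{document}

\title{Learning naturally truncated power laws from anonymous samples: A sharp threshold for random matchmaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ red and $M$ blue nodes be joined by $N\asymp M$ links, matched at random with repeated links allowed. Suppose that the two degree tails lie within a fixed, sufficiently large factor of power laws with exponents $\alpha_1,\alpha_2\in(0,1)$. A uniform sample of $m=o(M)$ nodes is drawn from each side. The sampled degrees alone do not determine the population mean $\nu=N/M$. We let each sampled node also report, without names, how its links are divided among its partners. We prove that $\nu$ and both complete degree distributions can then be estimated consistently, uniformly over this class of networks, if and only if $m\gg M(M\ln M)^{-\alpha_1\alpha_2/(\alpha_1+\alpha_2)}$. Naming the partners does not lower the threshold. Just above it, estimation succeeds although with high probability no link joins the two samples. For surveys with names we also find the minimax error, up to constants, for every $m=o(M)$.
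\end{abstract}

\maketitle

This Letter determines how large a sample is needed to learn a randomly matched network whose degrees follow naturally truncated power laws. Take $M$ red and $M$ blue nodes, joined by $N$ links with one end of each color. Let the red and the blue degrees have tail exponents $\alpha_1,\alpha_2\in(0,1)$, so that a few hubs carry most of the links. A survey reaches $m\ll M$ nodes of each color, and it almost certainly misses these hubs. We wish nevertheless to find the population mean $\nu=N/M$, together with the degrees of the nodes that were missed.

The problem comes from Sokolov and Eliazar \cite{SE}. In a model with L\'evy-distributed attractiveness, they found that the sample mean has expectation $\nu$ but median about $\nu(m/M)^{1/\alpha-1}$. The two sides of one network thus return different averages, both far too small. They named this the matchmaking paradox, and they proposed inverting the formula for the median to get a rough estimate of $\nu$. Their motivation was the disagreement between men and women in surveys of sexual behavior \cite{Morris}. Such surveys aim to measure the overall contact rate and the highly active core of a population, which are the quantities that the paradox hides.

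Existing methods need more than such a survey provides. For simple graphs, sampled degrees give the mean only to within a factor of about two \cite{Feige}. Accurate estimates of the mean \cite{GR} and of the whole degree distribution \cite{Eden} follow links and query the nodes found there. Sum estimation by weighted sampling likewise observes the heavy items \cite{MPX}. Extrapolation from a subgraph by a tail index \cite{Xu} assumes a scaling law. Capture--recapture \cite{Seber} does apply to a uniform survey, but respondents must identify their partners, and many links must be reported from both ends.

Two questions therefore arise. Can an anonymous survey of a vanishing fraction of the nodes determine $\nu$ and the hubs? And what is the smallest sample from which any questionnaire about the respondents' own links can do so? We answer both for random matching. The threshold is the same with and without names, and it lies below the capture--recapture threshold by a power of $\ln M$. To our knowledge, neither the threshold nor the optimal error was known.

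Several tools are borrowed. Equating one total counted from two sides is the principle of network scale-up methods \cite{FS}. Extrapolating a sample by a logarithmic factor is familiar from the unseen-species problem \cite{GT,VV,OSW,WY}. So are Laguerre polynomials in lower bounds \cite{VV,JPW}, the three-lines theorem in upper bounds \cite{PSW,JPW}, and lower bounds based on Poisson-process priors \cite{FN}. In that problem one estimates frequencies. Here the unknown is the scale that converts frequencies into degrees, and both sides of the network carry information about it.

We begin with the model. The red degrees $a_1,\dots,a_M$ and the blue degrees $b_1,\dots,b_M$ are nonnegative integers with common sum $N$. The $N$ red half-links are matched uniformly at random to the $N$ blue ones, and $A_{ij}$ is the number of links joining $i$ to $j$. A link is a contact, so two partners may share several. For real $t>0$ put
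\begin{equation*}
F_1(t)=\#\{i:a_i\ge t\},\qquad F_2(t)=\#\{j:b_j\ge t\}.
\end{equation*}
The class $\mathcal C(K)$ consists of the pairs of degree sequences with $1/K\le\nu\le K$ and, for $\sigma=1,2$,
\begin{equation}
\begin{aligned}
F_\sigma(t)&\le K(N/t)^{\alpha_\sigma} &&(t>0),\\
F_\sigma(t)&\ge K^{-1}(N/t)^{\alpha_\sigma} &&(1\le t\le N/K).
\end{aligned}
\label{class}
\end{equation}
We check near the end that the model of Ref.~\cite{SE} falls in this class with probability close to one when $K$ is large.

The respondents form uniform $m$-subsets $S_1,S_2$ of the two sides, independent of each other and of the matching. A \emph{named survey} reveals $S_1$, $S_2$ and every $A_{ij}$ with $i\in S_1$ or $j\in S_2$. In an \emph{anonymous survey}, each respondent gives only its color and the unordered list of its nonzero multiplicities, such as ``five contacts with one partner, and one with each of two others.'' Set
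\begin{gather*}
p=\frac mM,\qquad \kappa=\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2},\qquad \bar\alpha=\max(\alpha_1,\alpha_2),\\
L=Mp^{1/\alpha_1+1/\alpha_2},\qquad \Lambda=L\ln M .
\end{gather*}
As we shall see, $L$ is the scale of the number of links joining the two samples.

In both theorems, $\alpha_1,\alpha_2\in(0,1)$ and $K\ge K_0(\alpha_1,\alpha_2)$ are fixed, $M\to\infty$, and $1\le m=o(M)$. Estimators may be randomized and may use $M,m,\alpha_1,\alpha_2,K$. Statements in probability, including the symbols $O_P$ and $o_P$, are uniform over $\mathcal C(K)$. We write $c,C$ for positive constants independent of $M$.

\medskip\noindent\textbf{Theorem 1.} \emph{The following are equivalent.}

(a) \emph{$\Lambda\to\infty$, that is, $m\gg M(M\ln M)^{-\kappa}$.}

(b) \emph{The named survey admits an estimator with $\hat\nu/\nu\to1$ in probability.}

(c) \emph{The anonymous survey admits such an estimator.}

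(d) \emph{The anonymous survey admits estimators $\hat F_1,\hat F_2$ such that, for each $\epsilon>0$, with probability tending to one,}
\begin{equation}
e^{-\epsilon}F_\sigma(e^{\epsilon}t)\le\hat F_\sigma(t)\le e^{\epsilon}F_\sigma(e^{-\epsilon}t)
\label{close}
\end{equation}
\emph{for both $\sigma$ and all $t>0$ simultaneously.}

\medskip
Criterion (\ref{close}) is that of Ref.~\cite{Eden}. It says that the whole log--log plot of the cumulative degree distribution is recovered, from degree one to the largest hub. The second theorem gives the precision.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $\omega=(1+L+\Lambda^{\bar\alpha})^{-1/2}$.}

(i) \emph{The named survey admits an estimator with $\ln(\hat\nu/\nu)=O_P(\omega)$. If $\Lambda\to\infty$, the anonymous survey admits one with $\ln(\hat\nu/\nu)=O_P(\Lambda^{-\bar\alpha/2}+p^{1/2})$.}

(ii) \emph{There is $c>0$ such that, for all large $M$, every estimator based on the named survey satisfies}
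\begin{equation*}
\max_{\mathcal C(K)}\Prob\big(|\ln(\hat\nu/\nu)|>c\,\omega\big)\ge\tfrac13 .
\end{equation*}

\medskip
The idea of the estimator is as follows. The repeated contacts of a red respondent measure the shares $b_j/N$ of the blue nodes, while the blue sample measures the degrees $b_j$. Once the two measurements cover a common range of ranks, comparing them gives $N$. No individual node has to be recognized in both.

Let us first study a single red node of degree $n\ge1$, for arbitrary degree sequences. Write $A_j$ for its number of links to the blue node $j$, and put
\begin{equation*}
x_j=\frac{nb_j}{N},\quad D=\sum_j\min(1,x_j),\quad \pi_z(x)=\frac{e^{-x}x^z}{z!}.
\end{equation*}

\noindent\textbf{Lemma 1.} \emph{Let $w$ be a function on the nonnegative integers whose increments $c_r=w(r+1)-w(r)$ vanish for $r\ge R$. Put $W=\sum_r|c_r|$ and $T=\sum_jw(A_j)$. Then}
\begin{gather*}
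\Big|\E T-\sum_{j,z}w(z)\pi_z(x_j)\Big|\le W\Big(1+\frac{nD}{N}\Big),\\
\Var T\le2RW^2D .
\end{gather*}

\emph{Proof.} The variable $A_j$ is hypergeometric with mean $x_j$. By Theorem 6.A of Ref.~\cite{BHJ}, its total variation distance from the Poisson law of the same mean is at most
\begin{equation*}
(1-e^{-x_j})\Big(1-\frac{\Var A_j}{x_j}\Big)\le\min(1,x_j)\frac{n+b_j}{N}.
\end{equation*}
The oscillation of $w$ is at most $W$, so summing over $j$ gives the first bound.

For the second we may assume $n<N$. Our node is matched to a uniform $n$-subset $\Omega$ of the blue half-links. The Laplacian of the graph of $n$-subsets joined by single exchanges has spectral gap $N$ \cite{DS}. Hence
\begin{equation*}
\Var T\le\frac1{2N}\,\E\!\!\sum_{u\in\Omega,\,v\notin\Omega}\!\![T(\Omega-u+v)-T(\Omega)]^2 .
\end{equation*}
If $u$ belongs to node $j$ and $v$ to node $j'$, the square is at most $2c_{A_j-1}^2+2c_{A_{j'}}^2$. Let $I_n=\E\sum_jA_jc_{A_j-1}^2$, and let $I_{n+1}$ be the same quantity for subsets of size $n+1$. Since $\Prob(A_j\ge1)\le\min(1,x_j)$, we have $I_n\le RW^2D$ and $I_{n+1}\le RW^2D(n+1)/n$. Counting the pairs $(\Omega,v)$ through the sets $\Omega+v$ gives
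\begin{equation*}
\Var T\le\frac{N-n}{N}\Big(I_n+\frac{n}{n+1}I_{n+1}\Big)\le2RW^2D.\quad\square
\end{equation*}

We now choose weights whose Poisson average is increasing and rises at a scale well below one link. The Laguerre polynomials $\Lag_l^{(\gamma)}$ satisfy \cite{DLMF}
\begin{equation}
|\Lag_l^{(\gamma)}(x)|\le\Lag_l^{(\gamma)}(0)\,e^{x/2}\qquad(x,\gamma\ge0).
\label{szego}
\end{equation}
Those with $\gamma=0$ equal one at zero and are orthonormal for the weight $e^{-x}$. For an integer $k\ge1$ let
\begin{equation*}
q(x)=\sum_{l=0}^{k-1}\Lag_l^{(0)}(x)=\sum_{r=0}^{k-1}\binom{k}{r+1}\frac{(-x)^r}{r!}.
\end{equation*}
Define $c_r$ by $q(x)^2/k=\sum_rc_rx^r/r!$, and set
\begin{equation*}
w(z)=\sum_{r<z}c_r,\qquad\psi(x)=\sum_zw(z)\pi_z(x).
\end{equation*}
Then $\psi(0)=0$ and $\psi'(x)=e^{-x}q(x)^2/k$, so $\psi$ is strictly increasing. Orthonormality gives $\psi(\infty)=1$, and Eq.~(\ref{szego}) gives $\psi'\le k$. For $kx\le1$ the terms of $q$ alternate and decrease in size, so $q(x)\ge k/2$. Thus
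\begin{equation}
\psi(x)\le\min(1,kx),\qquad\psi'\ge\frac{k}{11}\ \text{ on }[0,1/k].
\label{psi}
\end{equation}
In Lemma 1 we may take $R=2k$, and $\binom{r+s}{r}\le2^{r+s}$ gives
\begin{equation*}
W\le\frac1k\Big[\sum_r\binom{k}{r+1}2^r\Big]^2\le\frac{9^k}{4k}.
\end{equation*}

The estimator $\hat N$ is the solution $s>0$ of
\begin{equation}
\sum_jw(A_j)=\frac1p\sum_{j\in S_2}\psi\Big(\frac{nb_j}{s}\Big),
\label{est}
\end{equation}
with $\hat N=M$ if there is no unique solution. It uses only the anonymous list of one red node and the degrees in the blue sample. It needs neither the exponents nor $K$, and the following bound holds without any power-law assumption.

\medskip\noindent\textbf{Lemma 2.} \emph{Suppose $81^{k-1}\le1/p$, and put}
\begin{equation*}
U=\sum_j\min(1,kx_j),\qquad V=\sum_{j:\,kx_j\le1/e}kx_j .
\end{equation*}
\emph{For any degree sequences and any $0<\delta\le1$,}
\begin{equation*}
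\Prob\big(|\ln(\hat N/N)|>\delta\big)\le C\,\frac{1+U+(nU/N)^2}{p\,V^2\delta^2},
\end{equation*}
\emph{where $C$ is an absolute constant.}

\emph{Proof.} Denote the two sides of Eq.~(\ref{est}) by $T$ and $\hat\Psi(s)$. Let $\Psi(s)=\E\hat\Psi(s)=\sum_j\psi(nb_j/s)$ and $s_\pm=Ne^{\pm\delta}$. By Eq.~(\ref{psi}), both $\Psi(s_-)-\Psi(N)$ and $\Psi(N)-\Psi(s_+)$ are at least $\delta V/22$. Lemma 1 and $D\le U$ give
\begin{equation*}
\E[T-\Psi(N)]^2\le\frac{81}{p}\big[U+(1+nU/N)^2\big].
\end{equation*}
Since $0\le\psi\le1$, sampling without replacement gives $\Var\hat\Psi(s_\pm)\le\Psi(s_\pm)/p\le eU/p$. By Chebyshev's inequality, outside an event of the stated probability, $|T-\Psi(N)|$ and $|\hat\Psi(s_\pm)-\Psi(s_\pm)|$ are all less than $\delta V/44$. Then $\hat\Psi(s_+)<T<\hat\Psi(s_-)$. The function $\hat\Psi$ is continuous and, being nonconstant, strictly decreasing. So $\hat N\in(s_-,s_+)$. $\square$

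\medskip
We can now prove Theorem 2(i). Suppose first that $\Lambda\to\infty$. Use the red respondent of largest degree $n$, breaking ties at random. For $t>0$,
\begin{equation*}
\Prob(n\ge t)\le pF_1(t),\qquad\Prob(n<t)\le e^{-pF_1(t)}.
\end{equation*}
The number $Mp^{1/\alpha_1}$ tends to infinity and is $o(M)$. By Eq.~(\ref{class}), it follows that
\begin{equation}
B^{-1}Mp^{1/\alpha_1}\le n\le BMp^{1/\alpha_1}
\label{top}
\end{equation}
with probability as close to one as we wish, if the constant $B$ is large. We condition on such a red sample, which affects neither the matching nor $S_2$.

For every $y>0$,
\begin{equation}
\sum_j\min\Big(1,\frac{yb_j}{N}\Big)=\int_0^1F_2\Big(\frac{Nu}{y}\Big)du\le Cy^{\alpha_2}.
\label{summin}
\end{equation}
Take $y=kn$ with any $k$ allowed in Lemma 2, so that $1\le y=o(N)$. For a small constant $\xi>0$, the number of $j$ with $\xi\le kx_j\le1/e$ is at least $(K^{-1}\xi^{-\alpha_2}-Ke^{\alpha_2})y^{\alpha_2}\ge y^{\alpha_2}$. Hence $U\asymp V\asymp(kn)^{\alpha_2}$ and $pV\asymp(kL)^{\alpha_2}$. Also $(n/N)^2/p\le Cp$. Lemma 2 therefore gives, whenever $kL\to\infty$,
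\begin{equation}
\ln(\hat N/N)=O_P\big((kL)^{-\alpha_2/2}+p^{1/2}\big).
\label{rate}
\end{equation}
Choose $k=1+\lfloor\log_{81}(1/p)\rfloor$. If $p\le M^{-\kappa/2}$, then $kL\asymp\Lambda$. Otherwise $L\ge M^{1/2}$, and $L^{-\alpha_2/2}\le p^{1/2}$ because $\kappa<\alpha_2$. Exchanging the colors if $\alpha_1>\alpha_2$, we obtain the anonymous bound for $\hat\nu=\hat N/M$.

With names one also sees the number $J$ of links joining the samples. Let $h_\sigma$ be the total degree of $S_\sigma$. Given the samples, $J$ is hypergeometric with mean $h_1h_2/N$, and its variance is at most its mean. By Eq.~(\ref{top}) and its blue analogue, this mean is at least of order $L$ in probability. So the capture--recapture estimator $h_1h_2/J$ of $N$ has relative error $O_P(L^{-1/2})$ when $L\to\infty$.

Use this estimator if $L\ge\Lambda^{\bar\alpha}$ and the anonymous one otherwise, and truncate $\hat\nu$ to $[1/K,K]$. In the second case $L$ is at most a power of $\ln M$, so $p^{1/2}=O(\Lambda^{-\bar\alpha/2})$. The error is thus $O_P(\omega)$ along subsequences with $\Lambda\to\infty$. Along subsequences with bounded $\Lambda$, the truncation alone gives this bound. Theorem 2(i) is proved.

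Note also that $\E\min(h_\sigma,t)\le p\int_0^tF_\sigma(u)du$, so that $\Prob(h_\sigma\ge t)\le Cp(M/t)^{\alpha_\sigma}$. Hence $h_1h_2/N=O_P(L)$. In the range $1/\ln M\ll L\ll1$ we therefore have $J=0$ with probability tending to one, while Eq.~(\ref{est}) still finds $N$.

We turn to the whole degree distribution and prove that (a) implies (d). By symmetry it suffices to estimate $F_2$, and we write $\alpha=\alpha_2$. After discarding respondents at random, we may assume that $m\le M^{1-\kappa}$. Then $L\le1$, and still $\Lambda\to\infty$. Condition again on Eq.~(\ref{top}), so that $n=M^{\beta+o(1)}$ with $\beta=\alpha_1/(\alpha_1+\alpha_2)$. Let
\begin{equation*}
G(x)=\#\{j:x_j\ge x\}=F_2(Nx/n).
\end{equation*}

For $z\ge1$ let $\phi_z=\#\{j:A_j=z\}$, which is observed, and let $\bar\phi_z=\sum_j\pi_z(x_j)$. For $z\le Z$, apply Lemma 1 to the indicator of $z$. The terms with $z>Z$ have total expectation at most $2\sum_j\min(1,x_j/Z)$, by Markov's inequality. With Eq.~(\ref{summin}) this gives
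\begin{equation*}
\E\sum_{z\ge1}|\phi_z-\bar\phi_z|\le Cn^{\alpha}\Big(\frac{Z^{3/2}}{n^{\alpha/2}}+\frac{Zn}{N}+\frac1{Z^{\alpha}}\Big).
\end{equation*}
Take for $Z$ a small power of $M$. Then for some $\tau\in(0,\beta/2)$ depending only on the exponents, with probability tending to one,
\begin{equation}
\sum_{z\ge1}\Big|\phi_z-\sum_j\pi_z(x_j)\Big|\le n^{\alpha}M^{-\tau}.
\label{fit}
\end{equation}
From the data, choose any finite list $(x_j')$ of positive numbers that satisfies Eq.~(\ref{fit}) and whose counting function obeys $G'(x)\le K(n/x)^\alpha$ for all $x>0$. On the event (\ref{fit}), the nonzero $x_j$ form one such list. We show that on this event every such list is accurate.

Consider the entire function
\begin{equation*}
\Delta(s)=\sum_j(1-e^{-sx_j})-\sum_j(1-e^{-sx_j'}).
\end{equation*}
Since $1-e^{-sx}=\sum_{z\ge1}\pi_z(x)[1-(1-s)^z]$, we have
\begin{equation}
|\Delta(s)|\le4n^\alpha M^{-\tau}\qquad(|1-s|\le1).
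\label{disc}
\end{equation}
For $\operatorname{Re}s\ge0$ we have $|1-e^{-sx}|\le2\min(1,|s|x)$, so $|\Delta(s)|\le C(n|s|)^\alpha$ as in Eq.~(\ref{summin}). Thus $\Delta(1/\zeta)/[n(1+1/\zeta)]^\alpha$ is analytic and bounded by $C$ for $\operatorname{Re}\zeta>0$. By Eq.~(\ref{disc}) it is bounded by $4M^{-\tau}$ on the line $\operatorname{Re}\zeta=1/2$. Hadamard's three-lines theorem yields
\begin{equation}
|\Delta(s)|\le C(ns)^\alpha M^{-2\tau/s}\qquad(s\ge2).
\label{lines}
\end{equation}

Now take any sequence of such configurations with $M\to\infty$, and any $x=x(M)$ with $x\le M^\tau$ and $x\ln M\to\infty$. Put $H(u)=(x/n)^\alpha G(xu)$, and define $H'$ from $G'$ in the same way. By Eqs.~(\ref{disc}) and (\ref{lines}), for each fixed $s>0$,
\begin{equation*}
s\int_0^\infty e^{-su}[H(u)-H'(u)]\,du=\Big(\frac xn\Big)^{\alpha}\Delta\Big(\frac sx\Big)\to0 .
\end{equation*}
Both functions are nonincreasing and at most $Ku^{-\alpha}$. By Helly's theorem, every subsequence has a further one along which both converge pointwise. Since $\alpha<1$, dominated convergence shows that the limits have the same Laplace transform, so they agree almost everywhere. They are positive by Eq.~(\ref{class}), because $n/N\ll x\ll n$.

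Along the latter subsequence, $H'(u)/H(u)\to1$ at some point of $(e^{-\epsilon},1)$ and at some point of $(1,e^\epsilon)$. By monotonicity, eventually
\begin{equation}
e^{-\epsilon}G(e^\epsilon x)\le G'(x)\le e^\epsilon G(e^{-\epsilon}x).
\label{Gclose}
\end{equation}
The sequences were arbitrary. Hence, if $x_0\ln M\to\infty$, Eq.~(\ref{Gclose}) holds for large $M$ uniformly over $x_0\le x\le M^\tau$.

For $x>M^\tau$, redefine $G'(x)=\#\{j:A_j\ge x\}$. Chernoff's bounds hold for hypergeometric variables \cite{Hoeffding}. With a union bound they show that, with probability tending to one, $|A_j-x_j|\le(1-e^{-\epsilon})\max(x_j,M^\tau)$ for all $j$. So Eq.~(\ref{Gclose}) holds in this range too.

Let $t_0=Mp^{1/\alpha}\Lambda^{-1/2}$. For $t>t_0$ set $\hat F_2(t)=G'(nt/\hat N)$. We know that $\hat N/N\to1$ in probability, and $nt_0/N\asymp\Lambda^{1/2}/\ln M$. Thus Eq.~(\ref{Gclose}) gives Eq.~(\ref{close}) for these $t$, with $2\epsilon$ in place of $\epsilon$.

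For $t\le t_0$ set $\hat F_2(t)=p^{-1}\#\{j\in S_2:b_j\ge t\}$. Here $r_0=F_2(t_0)$ satisfies $pr_0\ge c\Lambda^{\alpha/2}\to\infty$. The number of respondents among the $r$ largest blue nodes has mean $pr$ and variance at most $pr$. Apply Chebyshev's inequality, with relative tolerance $\epsilon$, at the distinct values of $r=\min(M,\lceil r_0e^{l\epsilon}\rceil)$, $l=0,1,\dots$. The failure probabilities sum to $O(1/(pr_0))$. Interpolating by monotonicity, and using that $\epsilon$ is arbitrary, we get $\hat F_2(t)/F_2(t)\to1$ in probability, uniformly in $t\le t_0$. This proves (d).

Since $N=\int_0^\infty F_2(t)dt$, statement (d) implies (c), and (c) plainly implies (b). If $\Lambda$ is bounded along a subsequence, then $\omega$ is bounded below there, and Theorem 2(ii) rules out (b). Theorem 1 is thus reduced to Theorem 2(ii).

For the lower bound we perturb a power law in a way that rescales its small weights and is almost invisible through Poisson counts.

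\medskip\noindent\textbf{Lemma 3.} \emph{For $0<\alpha<1$ and each integer $k\ge1$ there is a function $\rho$ on $[0,\infty)$ with $|1-\rho(u)|\le C\min(1,ku)$ and}
\begin{equation*}
\sum_{z\ge1}\Big|\int_0^\infty\rho(u)\pi_z(u)\frac{du}{u^{1+\alpha}}\Big|\le C3^{-k},
\end{equation*}
\emph{where $C$ depends only on $\alpha$.}

\emph{Proof.} Let $\gamma=1-\alpha$ and $\ell_l=\Lag_l^{(\gamma)}(0)=\prod_{i=1}^{l}(1+\gamma/i)$. Then $\ell_{2k}\ge(1+\gamma/2)\ell_k$, so $d=\ell_{2k}-\ell_k\ge\gamma\ell_{2k}/3$. Define
\begin{equation*}
\rho(u)=d^{-1}e^{-3u}\big[\Lag_{2k}^{(\gamma)}(4u)-\Lag_k^{(\gamma)}(4u)\big].
\end{equation*}
We have $\rho(0)=1$, and $|\rho|\le C$ by Eq.~(\ref{szego}). The derivative of $\Lag_l^{(\gamma)}$ is $-\Lag_{l-1}^{(\gamma+1)}$, and $\Lag_{l-1}^{(\gamma+1)}(0)=l\ell_l/(\gamma+1)$. So Eq.~(\ref{szego}) also gives $|\rho'|\le Ck$, and the first claim follows.

For $s>0$, termwise integration and the Chu--Vandermonde identity give
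\begin{equation*}
\int_0^\infty e^{-v}v^{s-1}\Lag_l^{(\gamma)}(v)\,dv=\Gamma(s)\frac{(\gamma+1-s)_l}{l!},
\end{equation*}
where $(\cdot)_l$ is the rising factorial. With $s=z-\alpha$, the $z$th integral in the lemma equals
\begin{equation*}
\frac{4^{\alpha-z}\,\Gamma(z-\alpha)}{d\;z!}\left[\frac{(2-z)_{2k}}{(2k)!}-\frac{(2-z)_k}{k!}\right].
\end{equation*}
This vanishes for $z=1$. For $z\ge2$ we have $\Gamma(z-\alpha)\le z!$ and $|(2-z)_l|/l!=\binom{z-2}{l}$. The identity $\sum_r\binom rl4^{-r}=\frac43\,3^{-l}$ completes the proof. $\square$

\medskip
In proving Theorem 2(ii) we may assume $\Lambda\ge1$. Otherwise increase $m$ to the least value for which this holds. This can only help the estimator, and it changes $\omega$ by a bounded factor. We shall fix a large constant $B$ and then a small constant $c_0$. Put $\delta=c_0\omega$, $k=\lceil\ln M\rceil$ and
\begin{equation*}
\lambda_1=BMp^{1/\alpha_2},\qquad\lambda_2=BMp^{1/\alpha_1}.
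\end{equation*}
Then
\begin{equation}
p\lambda_\sigma^{\alpha_\sigma}=(BL)^{\alpha_\sigma},\quad\lambda_\sigma=o(M),\quad\delta^2\lambda_\sigma\to\infty.
\label{lam}
\end{equation}
To see the last assertion when $L\ge\Lambda^{\bar\alpha}$, use $\lambda_\sigma\ge L/p$. In the other case $1/\delta$ is at most a power of $\ln M$, while $\lambda_\sigma$ is at least a positive power of $M$.

We build two random networks, indexed by $\theta\in\{1,e^\delta\}$. The red weights $f_i$ and the blue weights $g_j$ form independent Poisson processes on $(0,\infty)$ with intensities
\begin{equation}
\big[1-(1-\theta^{-\alpha})\rho(\lambda x)\big]\,x^{-1-\alpha}dx .
\label{prior}
\end{equation}
On side $\sigma$ we use $\alpha=\alpha_\sigma$, $\lambda=\lambda_\sigma$ and the corresponding $\rho$ of Lemma 3. For small $c_0$ the bracket lies in $[1/2,3/2]$, and $\theta\le2$. The sums $X=\sum f_i$ and $Y=\sum g_j$ are then stochastically between fixed positive stable variables, so their logarithms are tight. Given the weights, let the $A_{ij}$ be independent Poisson variables with means $\theta Mf_ig_j$. Then
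\begin{equation}
\nu=N/M=\theta XY\big(1+O_P(M^{-1/2})\big).
\label{nuXY}
\end{equation}
Finally, mark each node independently with probability $p$.

Let us check that this construction represents our sampling problem. Given $Y$, the numbers of red nodes of degree $1,2,\dots$ are independent Poisson variables. Hence the values $F_1(t)$, $t=1,2,\dots$, are distributed as a unit-rate Poisson process $\Pi$ read at times within a factor of two of
\begin{equation*}
(\theta MY)^{\alpha_1}\frac{\Gamma(t-\alpha_1)}{\alpha_1\Gamma(t)}\asymp\Big(\frac{MY}{t}\Big)^{\alpha_1}.
\end{equation*}
Almost surely $\sup_{s>0}\Pi(s)/s<\infty$, and $\Pi(s)/s\to1$ as $s\to\infty$. The same argument applies to $F_2$. With Eq.~(\ref{nuXY}), this gives a constant $K_0(\alpha_1,\alpha_2)$ for which the conditions defining $\mathcal C(K_0)$ hold with probability at least $0.9$, for both $\theta$ and all large $M$.

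Only $O_P(M^{\bar\alpha})$ nodes have links. Keep these, add isolated nodes to make $M$ of each color, and label the nodes at random. Given the degrees, the probability of a matrix $(A_{ij})$ is proportional to $1/\prod A_{ij}!$, which is the law of uniform matching. On any $v$ given nodes, a uniform $m$-sample differs from independent marking by at most $4v/M$ in total variation \cite{DF}. We can therefore simulate the named survey as follows: retain the links at marked nodes, add isolated respondents to make $m$ of each color, and assign random labels. The joint law of the sorted degrees and the survey is then correct up to $o(1)$ in total variation.

It is convenient to give the observer a larger data set $\mathcal D$, made of three parts.

(I) The rescaled weights $\tilde f_i=\theta f_i$ and $\tilde g_j=\theta g_j$ of all marked nodes. We denote their sums by $\tilde X$ and $\tilde Y$.

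(II) The links between marked nodes.

(III) For each color, the unordered list of nonzero auxiliary counts of the unmarked nodes. Given the weights, these counts are independent Poisson variables, with mean $\lambda_1f_i$ for a red node and $\lambda_2g_j$ for a blue node. They are independent of (I) and (II).

Let $\mathcal E$ be the event $\{M\tilde Y\le\lambda_1,\ M\tilde X\le\lambda_2\}$. For $\theta=1$, the variables $p^{-1/\alpha_1}\tilde X$ and $p^{-1/\alpha_2}\tilde Y$ have fixed stable laws. We choose $B$ so that $\mathcal E$ has probability at least $0.99$ in this case.

On $\mathcal E$, we generate the links between unmarked and marked nodes from the auxiliary counts. Each unit counted at an unmarked red node becomes a link to the marked blue node $j$ with probability $M\tilde g_j/\lambda_1$, and it is discarded with the remaining probability. The other color is treated in the same way. This produces independent Poisson multiplicities with the required means $\theta Mf_ig_j$. Off $\mathcal E$ we generate these links afresh. Thus on $\mathcal E$ the simulated survey is obtained from $\mathcal D$ by a random rule that does not involve $\theta$.

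Next we compare the two laws of $\mathcal D$. For Poisson processes with intensities $r\,d\mu$ and $d\mu$, the relative entropy is $\int(r\ln r-r+1)d\mu\le\int(r-1)^2d\mu$. By Eq.~(\ref{prior}), the weights in (I) have intensity
\begin{equation*}
p\big[1+(\theta^\alpha-1)(1-\rho(\lambda x/\theta))\big]x^{-1-\alpha}dx .
\end{equation*}
By Lemma 3 and Eq.~(\ref{lam}), the relative entropy contributed by each color is at most
\begin{equation*}
C\delta^2p\int_0^\infty\frac{\min(1,k\lambda x)^2}{x^{1+\alpha}}dx\le C\delta^2p(k\lambda)^\alpha\le C\delta^2\Lambda^{\bar\alpha}.
\end{equation*}
Given (I), the multiplicities in (II) have means $M\tilde f_i\tilde g_j/\theta$. On $\mathcal E$, their conditional relative entropy is at most $\delta^2M\tilde X\tilde Y\le B^2\delta^2L$.

In (III), the numbers of nodes with count $z=1,2,\dots$ are independent Poisson variables. The total variation distance between their two laws is at most the sum of the absolute differences of their means. By Lemma 3 this is at most $C\lambda^\alpha3^{-k}=o(1)$ for each color.

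Pinsker's inequality now bounds the total variation distance between the two laws of $\mathcal D$ by $0.01+Cc_0+o(1)$. Choose $c_0$ so that this is at most $0.02$ for large $M$. In particular, $\mathcal E$ has probability at least $0.97$ for both $\theta$.

An accurate estimate of $\nu$ would nevertheless reveal $\theta$. Let $\hat X$ be $\tilde X$ plus $\lambda_1^{-1}$ times the sum of the red auxiliary counts, and define $\hat Y$ likewise. Both are functions of $\mathcal D$. Since $p\to0$, we have $\tilde X=o_P(1)$, and so by Eq.~(\ref{lam})
\begin{equation*}
\hat X-X=(1-\theta^{-1})\tilde X+O_P(\lambda_1^{-1/2})=o_P(\delta).
\end{equation*}
The same holds for $\hat Y-Y$. By Eqs.~(\ref{lam}) and (\ref{nuXY}),
\begin{equation*}
\ln\frac{\nu}{\hat X\hat Y}=\ln\theta+o_P(\delta).
\end{equation*}

Given any estimator $\hat\nu$, declare $\theta=e^\delta$ exactly when $\mathcal E$ occurs and $\ln[\hat\nu/(\hat X\hat Y)]>\delta/2$. This is a randomized test based on $\mathcal D$, so its two error probabilities sum to at least $0.98$. Each of them is at most
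\begin{equation*}
\Prob_\theta\big(|\ln(\hat\nu/\nu)|>\delta/4\big)+0.03+o(1).
\end{equation*}
For one value of $\theta$, the estimator therefore errs by more than $\delta/4$ with probability at least $0.46-o(1)$. Degree sequences outside $\mathcal C(K_0)$ account for at most $0.1$ of this. Conditioning on the degrees, we find a member of $\mathcal C(K_0)\subseteq\mathcal C(K)$ on which the error probability is at least $1/3$. This proves Theorem 2(ii), and with it Theorem 1.

We return to the model of Ref.~\cite{SE}. There $N/M$ tends to a positive constant, and each end of each link independently chooses a node with probability proportional to its attractiveness. The attractiveness levels $f_i$ on one side are independent one-sided stable variables of index $\alpha$. Given the degrees, the matching is uniform.

To verify Eq.~(\ref{class}), let links arrive at node $i$ at rate $f_i$, and stop at the $N$th arrival. Since $\sum f_i$ is of order $M^{1/\alpha}$, the stopping time lies between two constant multiples of $M^{1-1/\alpha}$ with probability close to one. At either of these two times $s$, the degrees are independent, and each is at least $t\ge1$ with probability of order $(s/t)^\alpha\asymp M^{-1}(M/t)^\alpha$. For large $B$, with probability close to one, the number of $M$ independent uniform variables below $u$ is at most $BMu$ for all $u$, and at least $Mu/2$ for $B/M\le u\le1$ \cite{SW}. Equation (\ref{class}) follows for large $K$. As Eq.~(\ref{est}) does not involve $K$, it estimates $N$ consistently in that model whenever $m=o(M)$ and $\Lambda\to\infty$.

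The L\'evy--Smirnov exponents $\alpha_1=\alpha_2=1/2$ illustrate the results. Here $L=m^4/M^3$, and the threshold is
\begin{equation*}
m\gg M^{3/4}(\ln M)^{-1/4}.
\end{equation*}
At $m=M^{3/4}$, both sample means are typically too small by a factor of order $M^{1/4}$ \cite{SE}, while Eq.~(\ref{est}) has relative error $O_P((\ln M)^{-1/4})$. The minimax error with names is of order $(L\ln M)^{-1/4}$ for $1/\ln M\ll L\le\ln M$, where the anonymous estimator attains it. For $L\ge\ln M$ it is of order $L^{-1/2}$.

The first members of the family (\ref{est}) are simple. For $k=1$, the left-hand side is the number $T$ of distinct partners of the most active red respondent, and the equation reads
\begin{equation*}
T=\frac Mm\sum_{j\in S_2}\big(1-e^{-nb_j/\hat N}\big).
\end{equation*}
By Eq.~(\ref{rate}), asking only for the numbers of contacts and of partners is thus enough when $L\to\infty$. For $k=2$, one counts one-time partners twice, omits two-time partners, and counts the others once. The logarithmic gain comes from letting $k$ grow. It is asymptotic, and we have not optimized the constant $81$.

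Some limits of the results should be stated. Degrees alone are insufficient for every $m=o(M)$ once $K\ge2K_0$, by the usual hidden-hub argument. Adding $N$ to the largest degree on each side maps $\mathcal C(K_0)$ into $\mathcal C(2K_0)$ and doubles $\nu$, yet it leaves the sampled degrees unchanged with probability at least $1-2p$. Our positive results use random matching, repeated contacts and truthful answers. The lower bound concerns the whole class (\ref{class}), and it does not exclude gains from assuming a much more precise tail, as happens for unseen species \cite{FN}. Finally, we have not determined the best anonymous error when $L\gg(\ln M)^{\bar\alpha/(1-\bar\alpha)}$.

In summary, for randomly matched networks with degree tails comparable to power laws of exponents below one, a sample of size $m=o(M)$ determines the population mean uniformly over the class exactly when $m\gg M(M\ln M)^{-\kappa}$. Above this threshold, anonymous reports from the two sides give both degree distributions, including the hubs that were never interviewed. Below it, even a complete list of every respondent's partners does not give the mean.

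\end{document}
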